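# How Many Observations Is Shape Information Worth to a Protected Newsvendor?

Claude

*Autonomous unpublished manuscript*

**Problem definition.** A protection curve turns knowledge of the shape of the demand density into an order that, with prescribed confidence, does not exceed the optimal quantity. We ask how many additional observations a newsvendor without this knowledge needs in order to match the best such order.

**Academic/Practical relevance.** Shape information is advocated as a substitute for data, yet classical theory indicates that it brings no first-order gain. To our knowledge, the rate of substitution has not been determined.

**Methodology.** We compare orders by a fixed quantile, such as the median, using least favorable distributions and second-order expansions. The $n$ observations are independent and uncensored. The partitions of the support and their shapes are known in advance.

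**Results.** Suppose that the optimal quantity lies inside a partition, and that the density there is positive and smooth, with the declared derivative signs holding strictly. For large $n$, knowing that the density is non-increasing is worth exactly zero observations. Knowing that it is non-decreasing is worth asymptotically $C_1\sqrt n$, and knowing that it is convex or concave is worth $C_2n^{3/4}$, with both constants in closed form. The sign of the $k$th derivative, $k\ge2$, is worth $C_kn^{1-1/(2k)}$, with $C_k$ given by a projection problem. We construct rules that are valid at every sample size and do not know the density. They attain these values for $k\le2$ and come arbitrarily close for $k\ge3$.

**Managerial insights.** For bell-shaped demand and large samples, monotonicity helps only when the optimal quantity lies below the mode. Curvature helps on both sides, and by a larger order of magnitude.

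*Key words:* newsvendor; protection curve; non-parametric information; value of information; deficiency

## 1. Introduction

A newsvendor buys at unit cost $c$, sells at price $p>c$, and faces demand $Z$ with distribution function $F$. The expected profit $\Pi(q)=pE\min\{Z,q\}-cq$ is maximized at the quantile $q^*=\inf\{z:F(z)\ge\mu\}$, where $\mu=1-c/p$ is the service ratio.

For unknown $F$, Xu, Zheng and Jiang (2022) divide the support into partitions on which the density is monotone, or monotone and also convex or concave. They build a *protection curve* that is stochastically dominated by demand, and they stock optimally against it. Their experiments favor this approach when data are limited and when the service ratio is low.

This raises a question of exchange. A firm can acquire shape information, or it can collect more data. How many observations does each shape replace? An answer cannot rest on one construction. It needs the best order obtainable with the information and the best order obtainable without it.

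We make three contributions, for uncensored data and under the regularity condition of Definition 2.

First, we determine the value of a shape to leading order, including the constant. Write $\sigma^2=\mu(1-\mu)$, and let $\zeta$ be the standard normal quantile of the confidence level. When orders are compared by their medians, the values in observations are as follows, with $f$ and its derivatives evaluated at $q^*$.

| Known shape near $q^*$ | Value for large $n$ |
|---|---|
| non-increasing | exactly $0$ |
| non-decreasing | $\sim\dfrac{\zeta f^2}{12\,\sigma^3f'}\,n^{1/2}$ |
| convex or concave | $\sim\dfrac{2\cdot12^{1/4}}{45}\,\dfrac{\zeta^{1/2}f^{3/2}}{\sigma^{5/2}\lvert f''\rvert^{1/2}}\,n^{3/4}$ |

All three entries come from one formula, which also covers higher derivatives.

Second, we show that no valid rule does better, even one designed for the true density.

Third, we attain these values with explicit rules. Their validity uses the declared shape alone, with no bound on the density or its derivatives.

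Section 2 discusses earlier work, and Section 3 sets up the comparison. Section 4 constructs the rules, and Section 5 proves them optimal. Section 6 gives an illustration, and Section 7 concludes. Proofs are in the Appendix.

## 2. Literature Review

One stream of newsvendor research takes partial information as given. Scarf (1958) uses moments, and Perakis and Roels (2008) also use unimodality and symmetry. Another stream measures the performance obtainable from samples (Levi et al. 2015, Besbes and Mouchtaki 2023). Xu et al. (2022) combine shapes with samples. They do not bound the performance of all rules that use the same information.

In statistics, Kiefer and Wolfowitz (1976) and Millar (1979) show that the empirical distribution remains asymptotically minimax under shape restrictions. Balabdaoui and Wellner (2007) show that the least squares estimator under a convex density agrees with it to first order. Any gain must therefore be of second order, and we measure it by the deficiency of Hodges and Lehmann (1970). Second-order gains from smoothness are known for point estimation (Falk 1984, Golubev and Levit 1996), and smoothing improves the coverage accuracy of quantile intervals (Chen and Hall 1993). These works do not treat bounds that must hold over an entire shape class.

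Finite-sample bounds under shape restrictions go back to Hanson and Koopmans (1964) and Barlow and Proschan (1966). The validity argument in Section 4.2 is of their type, while the optimal choice of weights is ours. Dümbgen et al. (2017) tighten confidence bands by intersecting them with a shape class.

The closest ideas come from Gaussian regression. Dümbgen (2003) uses kernels whose bias has a known sign. Cai et al. (2013) benchmark intervals at each individual function. Armstrong and Kolesár (2018) optimize quantiles of the excess length of one-sided intervals over convex classes, building on the duality of Donoho and Liu (1991). We borrow this criterion and this duality. Our contribution is to solve the resulting problem for a quantile of sampled data, where the whole effect lies in the second-order term.

## 3. Distribution Ambiguity Set, Protected Order and Projection Constant

### 3.1. Distribution ambiguity set and protected order

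The support $[0,\bar z)$, with $\bar z\le\infty$, is divided into finitely many known intervals, called partitions. A partition carries either no information or a *shape* $(k,\nu)$, where $k\ge1$ and $\nu=\pm1$. This means that $\nu f^{(k)}\ge0$ on its interior, in the sense of distributions. The signs of some derivatives of orders $1,\dots,k-1$ may be declared as well.

The monotone partitioning of Xu et al. (2022) has $k=1$, and their full partitioning has $k=2$. Let $\mathcal P$ contain all distributions whose densities have the declared shapes. We observe $n$ independent demands $X_i$ from $F\in\mathcal P$, with empirical distribution $\hat F$. Fix $\omega\in(0,1/2)$.

**Definition 1.** A *protected order* is a possibly randomized statistic $L\ge0$ such that $\mathbb P_F(L>q^*)\le\omega$ for every $F\in\mathcal P$.

With confidence $1-\omega$, every unit stocked by such an order has nonnegative expected marginal profit.

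The definition covers the robust quantity of any protection curve that is valid with this confidence. A protection curve has mass at most $1-F(y)$ above each point $y$. Its robust quantity is the first point above which its mass is at most $1-\mu$, and that point cannot exceed $q^*$.

A larger protected order is less conservative. Fix $\beta\in(\omega,1)$ and define
$$Q(L)=\sup\{z\ge0:\mathbb P_F(L>z)\ge\beta\},\qquad \Delta(L)=\mu-F(Q(L)),$$
with $\sup\emptyset=0$. For $\beta=1/2$, $Q(L)$ is a median of the order. With $\Phi$ the standard normal distribution function, put
$$a=\Phi^{-1}(1-\omega),\qquad b=\Phi^{-1}(\beta),\qquad \zeta=a+b,\qquad \gamma=(1-2\mu)/6.$$

**Definition 2.** A distribution $F\in\mathcal P$ is *regular* if $q^*$ is interior to a partition with a shape $(k,\nu)$, the density is $k$ times continuously differentiable near $q^*$, $f(q^*)>0$, and every derivative whose sign is declared is nonzero at $q^*$.

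Regularity is used only to evaluate performance. In formulas, $f$ and $f^{(k)}$ without an argument denote values at $q^*$.

### 3.2. The benchmark without shape information

Let $U$ be an independent uniform variable on $(-1/2,1/2)$, and let $c_n$ be the $\omega$-quantile of $\mathrm{Bin}(n,\mu)+U$. The benchmark $L_n^0$ is the order statistic of rank $\lfloor c_n-U\rfloor+1$, read as $0$ below rank $1$ and as $\infty$ above rank $n$. For $z\ge0$,
$$L_n^0>z\iff n\hat F(z)+U\le c_n,$$
so $L_n^0$ is protected for every density. The Appendix shows that, for regular $F$,
$$\Delta_n^0:=\Delta(L_n^0)=\frac{\zeta\sigma}{\sqrt n}-\frac{\gamma\zeta(a+2b)}{n}+o(1/n).\tag{1}$$

The next statement adapts the classical optimality of the sign test (Lehmann and Romano 2005, Section 3.8).

**Proposition 1.** *Let $F\in\mathcal P$ and $0<F(z)<\mu$. A protected order satisfies $\mathbb P_F(L>z)\le\mathbb P_F(L_n^0>z)$ in each of two cases:*

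*(a) $z$ is interior to a partition that carries no information or has the shape $(1,-1)$;*

*(b) $L$ is also protected for all infinitely differentiable densities.*

Part (a) says that a non-increasing density gives no help. Part (b) says that a shape merely inferred from the same sample gives none either, in line with Donoho (1988). A rule that certifies shapes from data can gain only through other prior knowledge, such as the derivative bounds used by Xu et al. (2022).

### 3.3. Projection constant

The distribution hardest to distinguish from $F$ scales the density up on the left of a candidate order and down on the right. This creates a downward jump. Shape information is valuable to the extent that it forbids the jump.

For regular $F$, the size of the jump and the width over which it must be spread are
$$J=\frac{\zeta f}{\sigma\sqrt n},\qquad w=\Big(\frac{J}{|f^{(k)}|}\Big)^{1/k}.\tag{2}$$
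Let $H(u)=\mathbb I\{u\le0\}$ and $h(u)=H(u)+\nu u^k/k!$. In the units (2), the relevant quantity is the squared distance from $h$ to the functions with the declared shape:
$$\kappa_{k,\nu}=\inf\Big\{\int_{\mathbb R}(\phi-h)^2:\ \nu\phi^{(k)}\ge0\Big\}.\tag{3}$$

Call $\Psi$ a *step* if it is Lipschitz, its derivative has bounded variation, and $\rho=\Psi-H$ vanishes outside a compact interval $K\ni0$. A step is *safe* if $\int\rho\phi\ge0$ whenever $\nu\phi^{(k)}\ge0$ on a neighborhood of $K$. Define
$$A=\int\Psi(1-\Psi),\qquad M=\nu\int\rho(u)\frac{u^k}{k!}\,du,\qquad G(\Psi)=A-2M.$$

**Lemma 1.** *(a) $\kappa_{k,\nu}$ is the infimum of $\int\rho^2$ over smooth steps with $\min\nu\Psi^{(k)}>-1$.*

*(b) $\kappa_{k,\nu}$ is the supremum of $G(\Psi)$ over safe steps.*

*(c) $\kappa_{1,-}=0$, $\kappa_{1,+}=1/12$ and $\kappa_{2,\pm}=2\cdot12^{1/4}/45$. For all $k\ge2$, $0<\kappa_{k,\nu}<\infty$.*

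*(d) For the shape $(2,+1)$, the supremum in (b) is attained by*
$$\Psi(u)=1-y+\sqrt3\,y(1-y),\qquad y=\tfrac12+\tfrac1{\sqrt{12}}+12^{-1/4}u\in[0,1],\tag{4}$$
*extended by $1$ on the left and $0$ on the right. For $(2,-1)$ it is attained by $1-\Psi(-u)$.*

Part (a) will supply hard demand distributions, and part (b) will supply ordering rules.

## 4. Protected Orders and Implementation

### 4.1. Choosing the partition and the width

Set aside $\lfloor n^{1/3}\rfloor$ observations as a pilot sample. Let $I$ be the partition that contains the pilot's sample $\mu$-quantile. At that quantile, estimate $f$ and $f^{(k)}$ by central difference quotients of the pilot's empirical distribution, with half width $1/\log n$. Substituting the estimates into (2) gives $\hat w$.

The rules below use the remaining observations. Discarding the pilot changes (1) by $o(1/n)$, so we continue to write $n$ for their number. If $I$ carries no information or has the shape $(1,-1)$, or if a required quantity does not exist, we apply the benchmark to these observations.

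### 4.2. Monotone partitioning

Suppose $I$ has the shape $(1,+1)$. Put $r=\max\{1,n\hat f\hat w\}$. For $0\le x\le n-r$, let $\alpha_j$ be the length of $[j-1,j]\cap[x,x+r]$ divided by $r$. Choose $x$ so that
$$\mathbb P\Big(\sum_j\alpha_jV_{(j)}\ge\mu\Big)=\omega,$$
where $V_{(j)}$ are uniform order statistics.

If all order statistics $X_{(j)}$ with positive weight lie in the interior of $I$, order $L=\sum_j\alpha_jX_{(j)}$. Otherwise, order the smallest of them.

**Proposition 2.** *This rule is protected at every sample size. If $F$ is regular with shape $(1,+1)$, then*
$$\Delta(L)\le\Delta_n^0-\big(\tfrac1{12}-o(1)\big)\frac{Jw}2 .$$

The rule averages about $\zeta f^2\sqrt n/(\sigma f')$ consecutive order statistics. Averaging reduces variance, and convexity of $F$ keeps its bias on the safe side.

### 4.3. Full and higher-order partitioning

Suppose $I$ has a shape with $k\ge2$. Choose a safe step $\Psi$ with total variation $T$, taking the one in Lemma 1(d) when $k=2$. For a candidate order $z$, let $\bar\psi_z$ and $\hat s_z^2$ be the mean and variance of $\Psi((X-z)/\hat w)$ under $\hat F$. Put
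$$\delta_n=\sqrt{\frac{\log n}{n}},\qquad \omega_n=\omega-\frac{2T}{a\sigma\sqrt{\omega n}}-\frac2{n^2},\qquad \tilde s_z=\max\Big\{\frac\sigma2,\sqrt{\hat s_z^2+4T^2\delta_n}\Big\}.$$
If $\omega_n\le0$, use the benchmark. Otherwise, *approve* $z$ if either of the following holds:

1. $\hat F(z)+\delta_n<\mu$.
2. The window $z+\hat wK$ lies in the interior of $I$, and $\bar\psi_z+\Phi^{-1}(1-\omega_n)\,\tilde s_z/\sqrt n<\mu$.

Order the infimum $L$ of the quantities that are not approved.

**Proposition 3.** *This rule is protected at every sample size. If $F$ is regular with $k\ge2$, then*
$$\Delta(L)\le\Delta_n^0-\big(G(\Psi)-o(1)\big)\frac{Jw}2 .$$

For $k=2$, the statistic $\bar\psi_z$ has a simple description. Fit a least squares line to $\hat F$ over a window of length $12^{1/4}\hat w$, and read the line at $z$. The window is placed so that $z$ is its right two-point Gauss node for a convex density, and its left node for a concave one.

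## 5. Value of Non-parametric Information

We first bound all protected orders, including those designed with the true $F$ in mind.

**Proposition 4.** *For regular $F$, uniformly over all protected orders,*
$$\Delta(L)\ge\Delta_n^0-\big(\kappa_{k,\nu}+o(1)\big)\frac{Jw}2 .$$

Define the *value of the shape information* as
$$D_n(F)=\min\Big\{d\ge0:\ Q(L_{n+d}^0)\ge\sup_LQ(L)\Big\},$$
where the supremum is over protected orders based on $n$ observations. The value of a single rule is defined in the same way, without the supremum. Our main result follows.

**Proposition 5.** *Let $F$ be regular with shape $(k,\nu)$.*

*(a) If $(k,\nu)=(1,-1)$, then $D_n(F)=0$ for all large $n$. If the only information is that the density is non-increasing on the whole support, then $D_n(F)=0$ for every $n$.*

*(b) For every other shape,*
$$D_n(F)\sim\kappa_{k,\nu}\,\frac{f}{\sigma^2}\Big(\frac{\zeta f}{\sigma|f^{(k)}|}\Big)^{1/k}n^{1-1/(2k)}.\tag{5}$$

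*(c) The rule of Section 4, which does not depend on $F$, attains (5) when $k\le2$. For $k\ge3$ and any $\varepsilon>0$, a suitable step attains a fraction $1-\varepsilon$ of (5).*

The value is a vanishing share of the sample, in agreement with first-order theory. It increases as $|f^{(k)}|$ decreases, because a density close to violating the declared shape leaves little room for a jump.

The formula also has a reading in profit. Since $\Pi'(q)=p(\mu-F(q))$, moving from $Q(L_n^0)$ to $\sup_LQ(L)$ removes a fraction $(1+o(1))D_n/n$ of the profit lost relative to $q^*$.

## 6. Illustration

Consider normal demand, ignoring truncation at zero, with $\omega=0.05$ and $\beta=1/2$. Monotone partitioning splits the support at the mean. Full partitioning also splits it at the two inflection points. The table evaluates (5), which does not depend on the mean or the variance. The entries are leading terms, not simulation results.

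| Service ratio | Monotone partitioning | Full partitioning |
|---|---|---|
| 0.1 | $0.70\sqrt n$ | $0.47\,n^{3/4}$ |
| 0.3 | $0.94\sqrt n$ | $0.30\,n^{3/4}$ |
| 0.7 | $0$ | $0.30\,n^{3/4}$ |
| 0.9 | $0$ | $0.47\,n^{3/4}$ |

Although the distribution is symmetric, the value of monotonicity is not. Protection guards against overstocking, and a non-increasing density permits exactly the downward jump that makes overstocking hard to rule out. The direction agrees with the advantage at low service ratios reported by Xu et al. (2022), although their performance measures differ from ours.

## 7. Concluding Remarks

For a regular demand density, the number of observations that a known shape replaces is determined by the projection (3). Averaging order statistics extracts the full leading-order value of a rising density. Reading a local line at a Gauss node does the same for convexity and concavity.

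The protection guarantees hold at every sample size, but the value formulas are asymptotic. The allowances in Section 4.3 are conservative for moderate $n$, and the window is tuned to the chosen $\beta$. We have not treated censored sales, points where a declared derivative vanishes, or the worst-case profit certified by an entire curve.

## Appendix

We use two published inequalities.

- **DKW** (Massart 1990): $\mathbb P(\|\hat F-F\|_\infty>x)\le2e^{-2nx^2}$.
- **Berry–Esseen** (Korolev and Shevtsova 2012): for independent copies of $W$ with standard deviation $s$, the distribution function of the standardized sum is within $E|W-EW|^3/(2s^3\sqrt n)$ of $\Phi$.

Note that $w\asymp n^{-1/(2k)}$. Hence $o(n^{-1/2})$ terms are $o(w)$, and $o(1/n)$ terms are $o(Jw)$.

### A.1. Two expansions

**Lemma 2.** *Let $\xi=\Phi^{-1}(\alpha)$. The following hold uniformly for $\alpha$ in compact subsets of $(0,1)$.*

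*(a) Let $W_n$ be uniformly bounded, with mean $m$ and variance $s^2$. Suppose $\mathbb P(W_n=1)\to\mu$ and $\mathbb P(W_n=0)\to1-\mu$. If $S$ is the sum of $n$ independent copies, the $\alpha$-quantile of $S+U$ is*
$$nm+\sqrt n\,s\xi+\gamma(\xi^2-1)+o(1).$$

*(b) Let $B_1,\dots,B_{n+1}\in[0,1]$ be numbers with average $m$ and variance $s^2$, among which the proportions of ones and zeros tend to $\mu$ and $1-\mu$. For independent standard exponentials $E_j$, the $\alpha$-quantile of $\sum B_jE_j/\sum E_j$ is*
$$m+s\xi/\sqrt n+2\gamma(\xi^2-1)/n+o(1/n).$$

*Proof.* (a) We apply Esseen's smoothing inequality as in Feller (1971, Sections XVI.3–4), over unstandardized frequencies $|y|\le Y$. The smoothing error is $O(1/(Y\sqrt n))$.

For a small fixed $y_0$, the range $|y|\le y_0$ contributes $o(n^{-1/2})$ by the usual Taylor expansion. This is uniform because the variables are bounded, $s^2\to\sigma^2$, and the third cumulant tends to $6\gamma\sigma^2$. The factor due to $U$ is $1+O(y^2)$.

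For $y_0\le|y|\le Y$, let $d(y)$ be the distance from $y$ to $2\pi\mathbb Z$. The atoms at $0$ and $1$ give $|Ee^{iyW_n}|\le1-c'd(y)^2$ for some $c'>0$. Also $|Ee^{iyU}|\le d(y)/|y|$. This range therefore contributes $O(1/n)$.

Since $Y$ is arbitrary, the one-term Edgeworth expansion holds with error $o(n^{-1/2})$. Inverting it gives the claim.

(b) The ratio is at most $x$ exactly when $\sum(B_j-x)E_j\le0$. For $x=m+O(n^{-1/2})$, this sum has mean $(n+1)(m-x)$, variance $(n+1)s^2+O(1)$, and third cumulant $12\gamma\sigma^2n(1+o(1))$. Its characteristic function is bounded in modulus by $(1+c'y^2)^{-c'n}$. The same smoothing argument shows that its $\alpha$-quantile is
$$(n+1)(m-x)+\sqrt n\,s\xi+2\gamma(\xi^2-1)+o(1).$$
Set this to zero and solve for $x$. ∎

**Proof of (1).** The central limit theorem gives $\Delta_n^0\sim\zeta\sigma/\sqrt n$. The number $c_n$ is both the $\omega$-quantile of $\mathrm{Bin}(n,\mu)+U$ and the $\beta$-quantile of $\mathrm{Bin}(n,\mu-\Delta_n^0)+U$. Let $s_0$ and $s_1$ be the two Bernoulli standard deviations. Lemma 2(a) gives
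$$\Delta_n^0=\frac{as_0+bs_1}{\sqrt n}+\frac{\gamma(b^2-a^2)}n+o(1/n).$$
Substitute $s_0=\sigma$ and $s_1=\sigma-3\gamma\zeta/\sqrt n+o(n^{-1/2})$. ∎

### A.2. Proof of Proposition 1

Multiply the density by $\mu/F(z)>1$ on $[0,z]$ and by $(1-\mu)/(1-F(z))<1$ beyond $z$. The resulting distribution $F_0$ has optimal quantity at most $z$.

In case (a), $F_0\in\mathcal P$, so $\mathbb P_{F_0}(L>z)\le\omega$. In case (b), the same inequality follows by approximating the density of $F_0$ in $L^1$ by smooth densities with mass at least $\mu$ on $[0,z]$.

The likelihood ratio of $F$ to $F_0$ decreases in $\hat F(z)$. By the Neyman–Pearson lemma, the most powerful level-$\omega$ test of $F_0$ against $F$ rejects on $\{n\hat F(z)+U\le c_n\}=\{L_n^0>z\}$. ∎

### A.3. Proof of Lemma 1

*Part (a).* A step with $\nu\Psi^{(k)}>-1$ gives the feasible function $\phi=\Psi+\nu u^k/k!$, for which $\phi-h=\rho$. Any smooth step has this property after sufficient dilation, so $\kappa_{k,\nu}<\infty$.

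Conversely, let $\phi$ be feasible with $\phi-h\in L^2$. Then $\Psi_1=\phi-\nu u^k/k!$ satisfies $\nu\Psi_1^{(k)}\ge-1$. Convolve $\Psi_1$ with a smooth probability density supported in $[-\delta,\delta]$, and dilate by $1+\delta$. The result $\Psi_2$ satisfies $\nu\Psi_2^{(k)}\ge-(1+\delta)^{-k}$, and $\Psi_2-H\to\phi-h$ in $L^2$ as $\delta\to0$.

For fixed $\delta$, the function $\Psi_2-H$ and its derivatives vanish at infinity. Multiplying $\Psi_2-H$ by a smooth cutoff that equals one on a large interval therefore gives a smooth step with $\min\nu\Psi^{(k)}>-1$, at an arbitrarily small change in $L^2$.

*Part (b).* For a safe step, $\rho$ annihilates polynomials of degree below $k$, since both signs of such a polynomial have the shape. Using $\Psi(1-\Psi)=\rho-2\rho H-\rho^2$, we get
$$G(\Psi)=-2\int\rho h-\int\rho^2.\tag{6}$$
For feasible $\phi$, it follows that $\int(\phi-h)^2\ge2\int\rho(\phi-h)-\int\rho^2\ge G(\Psi)$. Thus $G\le\kappa_{k,\nu}$.

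For the reverse inequality, project $h$ in $L^2(-R,R)$ onto the closed convex cone of functions with the shape on $(-R,R)$. Write the projection as $h+\rho_R$, and extend $\rho_R$ by zero. Then $\int\rho_R\phi\ge0$ for every $\phi$ in the cone, and $\int\rho_R(h+\rho_R)=0$. The right side of (6) at $\rho_R$ therefore equals $\|\rho_R\|^2\le\kappa_{k,\nu}$.

Any weak limit $\rho$ of $\rho_R$ as $R\to\infty$ makes $h+\rho$ feasible in (3). Hence $\|\rho_R\|^2\to\kappa_{k,\nu}$, and the infimum in (3) is attained.

It remains to approximate $\rho_R$ by safe steps. Let $\chi\ge0$ be smooth, supported in $[-1,1]$, and equal to one near zero. Put
$$\Gamma(u)=\chi(u)\big(1+(-1)^k\nu\,u_+^k/k!\big)\ge0,\qquad \rho^0=(-1)^k\nu\,\Gamma^{(k)}.$$
Near zero, $\rho^0=1-H$, so $H+\rho^0$ is smooth. Integration by parts gives $\int\rho^0\phi\ge0$ whenever $\nu\phi^{(k)}\ge0$.

Let $\eta_\delta$ be a smooth probability density supported in $[-\delta,\delta]$. Convolution with $\eta_\delta$ preserves the shape, so $H+\rho^0(\cdot/\delta)+\rho_R*\eta_\delta$ is a safe step. Its difference from $H$ tends to $\rho_R$ in $L^2$, with bounded support. By (6), its value of $G$ tends to $\|\rho_R\|^2$.

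*Parts (c) and (d).* For $(1,-1)$, the function $h$ is itself feasible. For $k\ge2$, feasible functions are continuous while $h$ jumps, so the attained infimum is positive.

Suppose that a step is safe, that $\phi=h+\rho$ is feasible, and that $\int\rho\phi=0$. Then (6) gives $G(\Psi)=\int\rho^2$, and both equal $\kappa_{k,\nu}$. We verify these conditions in the remaining cases.

For $(1,+1)$, take $\Psi=1/2-u$ on $[-1/2,1/2]$. Then $\rho$ has integral zero and is negative and then positive, so the step is safe. The function $\phi$ is non-decreasing and is constant on this interval. Finally, $\int\rho^2=1/12$.

For $(2,+1)$, take (4). Direct integration over $y\in[0,1]$ gives
$$\int\rho\,dy=\int y\rho\,dy=0,\qquad\int\rho^2\,dy=2/45.$$
The signs of $\rho$ are $+,-,+$, with changes at $y=1-1/\sqrt3$ and $y=1/2+1/\sqrt{12}$. A convex function minus its secant line through these two points has the same signs, so the step is safe.

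Inside the window, $\Psi''(u)=-1$, so $\phi=\Psi+u^2/2$ is linear there and $\int\rho\phi=0$. At both ends of the window $\Psi'$ jumps upward, so $\phi$ is convex. The change of variable gives $\int\rho^2du=12^{1/4}\cdot2/45$. Reflection treats $(2,-1)$. ∎

### A.4. Proof of Proposition 2

*The pilot.* Here and in A.5 we condition on the pilot, and we prove validity for every pilot outcome. Now let $F$ be regular. By DKW, the pilot's empirical distribution is within $n^{-1/7}$ of $F$, except with probability $o(1/n)$. On this event the correct partition is selected for large $n$. Moreover, $\hat f/f\to1$ and $\hat w/w\to1$ uniformly, since sampling changes the difference quotients by $O(n^{-1/7}\log^{k+1}n)$.

*Validity.* Let $V_{(j)}=F(X_{(j)})$ and $\bar V=\sum\alpha_jV_{(j)}$. We have $F(L)\le\bar V$. This follows from Jensen's inequality when the average is ordered, and it is immediate otherwise. Hence $L>q^*$ implies $\bar V\ge\mu$, an event of probability $\omega$.

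*Performance.* The required $x$ exists for large $n$ by continuity, and $x/n\to\mu$. The variable $\bar V$ has the form in Lemma 2(b), with $B_j=\sum_{i\ge j}\alpha_i$. Thus
$$s^2=m(1-m)-\frac r{6n}+O(1/n),\qquad \frac rn\sim fw.$$
Its $(1-\omega)$-quantile is $\mu$, so $m=\mu-a\sigma/\sqrt n+o(n^{-1/2})$. Therefore
$$s=\sigma-\frac{3\gamma a}{\sqrt n}-\frac{fw}{12\sigma}+o(n^{-1/2}).$$
By Lemma 2(b) and (1), the $(1-\beta)$-quantile of $\bar V$ is
$$\mu-\frac{\zeta s}{\sqrt n}-\frac{2\gamma(a^2-b^2)}n+o(1/n)=\mu-\Delta_n^0+\frac{Jw}{12}+o(1/n).$$

The window contains $O(\sqrt n)$ ranks. Apply Bernstein's inequality to sums of exponentials. Except with probability $o(1/n)$, all ranks $i,j$ in the window satisfy
$$|V_{(j)}-\mu|\le n^{-0.4},\qquad |V_{(j)}-V_{(i)}-(j-i)/n|\le n^{-0.7}.$$
On this event the average is ordered, and Taylor's formula gives
$$\bar V-F(L)=\tfrac12(f'+o(1))\sum_j\alpha_j(X_{(j)}-L)^2=\frac{f'w^2}{24}+o(1/n)=\frac{Jw}{24}+o(1/n).$$
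A change of $o(n^{-1/2})$ in the probability level moves the quantile of $\bar V$ by $o(1/n)$, so the exceptional events are negligible. The net improvement is $Jw/12-Jw/24=Jw/24$. ∎

### A.5. Proof of Proposition 3

Let $m_z$ and $s_z^2$ be the mean and variance of $\Psi((X-z)/\hat w)$ under $F$. The event $\Omega=\{\|\hat F-F\|_\infty\le\delta_n\}$ has probability at least $1-2/n^2$. Since $|\Psi|\le T$, integration by parts gives $|\hat s_z^2-s_z^2|\le4T^2\delta_n$ on $\Omega$ for all $z$. In particular, $\tilde s_z\ge s_z$ there.

*Validity.* If $L>q^*$, then $z=q^*$ is approved. On $\Omega$, condition 1 fails at this point, so condition 2 holds. The window then lies in $I$, and safety of $\Psi$ gives $m_z\ge F(z)=\mu$. Hence
$$\bar\psi_z-m_z<-\Phi^{-1}(1-\omega_n)\max\{s_z,\sigma/2\}/\sqrt n.\tag{7}$$

If $s_z\ge a\sigma\sqrt{\omega/8}$, the Berry–Esseen error is at most $T/(2s_z\sqrt n)\le\sqrt2\,T/(a\sigma\sqrt{\omega n})$. So (7) has probability at most $\omega-2/n^2$.

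Otherwise, Chebyshev's inequality bounds the probability of (7) by $\omega/2$. This is also at most $\omega-2/n^2$. Indeed, $T\ge1$, $\sigma\le1/2$ and $a\sqrt\omega<1$, so $\omega_n>0$ forces $\sqrt n>4/\omega$.

Adding the probability of $\Omega^c$ proves validity.

*Performance.* On $\Omega$, for large $n$, condition 1 approves every $z\le q^*-3\delta_n/f$. Consider the remaining range $q^*-3\delta_n/f\le z\le q^*$, and note that $\delta_n=o(w)$ because $k\ge2$.

As $\rho$ annihilates polynomials of degree below $k$, Taylor's formula gives, uniformly on this range,
$$m_z=F(z)+(M+o(1))Jw,\qquad s_z=\bar s+o(w),\qquad\text{where }\bar s=\sigma-\frac{Afw}{2\sigma}.$$
On $\Omega$ we also have $\tilde s_z=\bar s+o(w)$. Moreover, $z\mapsto\bar\psi_z$ is Lipschitz, and on $\Omega$ its derivative in this range is
$$-\frac1{\hat w}\int\Psi'\Big(\frac{x-z}{\hat w}\Big)d\hat F(x)=f+o(1)+O(\delta_n/w)>0.$$

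Fix $\varepsilon>0$ and define $z_n$ by $F(z_n)=\mu-\zeta\sigma/\sqrt n+(G(\Psi)-\varepsilon)Jw/2$. Then
$$m_{z_n}=\mu-\zeta\bar s/\sqrt n-(\varepsilon+o(1))Jw/2.$$
By the monotonicity just shown, and since $\Phi^{-1}(1-\omega_n)=a+O(n^{-1/2})$, every $z\le z_n$ is approved on
$$\Omega\cap\{\bar\psi_{z_n}\le\mu-a\bar s/\sqrt n-\varepsilon Jw/4\}.$$
The threshold in this event lies at least $b+\varepsilon'w$ standard deviations above $m_{z_n}$, for some $\varepsilon'>0$. The Berry–Esseen error is $O(n^{-1/2})=o(w)$. So the event has probability at least $\beta$ for large $n$, even after allowing for failure of the pilot.

Hence $Q(L)\ge z_n$. Finally, $\Delta_n^0=\zeta\sigma/\sqrt n+o(Jw)$ for $k\ge2$, and $\varepsilon$ is arbitrary. ∎

### A.6. Proof of Proposition 4

Fix $\varepsilon>0$ and a smooth step with $\min\nu\Psi^{(k)}>-1$. Put
$$z_1=q^*-\frac{\zeta\sigma}{f\sqrt n},\qquad W(x)=\Psi\Big(\frac{x-z_1}w\Big),\qquad f_t(x)=\frac{f(x)e^{tW(x)}}{E_Fe^{tW}}.$$
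Let $(m_0,s_0^2)$ and $(m_1,s_1^2)$ be the mean and variance of $W$ under $F_t$ and $F$, respectively.

*Step 1: choosing the tilt.* For $t=\tau/\sqrt n$ with $\tau$ bounded, $\sqrt n(m_0-m_1)\to\tau\sigma^2$ and $s_0,s_1\to\sigma$, uniformly in $\tau$. By continuity, there is $t\sim\zeta/(\sigma\sqrt n)$ with
$$m_0-m_1=\frac{as_0+bs_1}{\sqrt n}+\frac{\gamma(b^2-a^2)}n-\varepsilon Jw.\tag{8}$$
In particular, $tf\sim J$.

*Step 2: the tilt has the declared shapes.* On each side of the shrinking window $z_1+wK$, the density $f_t$ is a constant multiple of the true density. Near the window,
$$\nu f_t^{(k)}(x)=|f^{(k)}|\Big(1+\nu\Psi^{(k)}\Big(\frac{x-z_1}w\Big)\Big)+o(1)>0.$$
Derivatives of order $j<k$ change by $O(t/w^j)=o(1)$, so their declared signs persist. Thus $F_t\in\mathcal P$ for large $n$.

*Step 3: no protected order can separate the two distributions.* Let $z_0$ be the optimal quantity under $F_t$, and let $\chi=\mathbb I\{L>z_0\}$. Protection gives $E_{F_t}\chi\le\omega$.

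Let $S=\sum_iW(X_i)$ and $\chi^*=\mathbb I\{S+U\le c^*\}$, with $c^*$ chosen so that $E_{F_t}\chi^*=\omega$. By Lemma 2(a) and (8), $c^*$ lies $\varepsilon nJw+o(1)$ below the $\beta$-quantile of $S+U$ under $F$. Since $nJw$ is bounded away from zero, $E_F\chi^*\le\beta-\varepsilon'/\sqrt n$ for some $\varepsilon'>0$.

The likelihood ratio $\Lambda$ of $F$ to $F_t$ is proportional to $e^{-tS}$. Let $\lambda$ be its value at $S=c^*$. The product $(\chi-\chi^*)(\Lambda-\lambda)$ is nonpositive unless $|S-c^*|\le1/2$, and on that event it is at most $t\Lambda$. Therefore
$$E_F(\chi-\chi^*)\le E_{F_t}\big[(\chi-\chi^*)(\Lambda-\lambda)\big]\le t\,\mathbb P_F(|S-c^*|\le1/2)=O(1/n),$$
where the last step uses Berry–Esseen. For large $n$, every protected order thus has $\mathbb P_F(L>z_0)<\beta$. Consequently $\Delta(L)\ge\mu-F(z_0)$.

*Step 4: evaluating the bound.* Uniformly in $x$,
$$f_t(x)-f(x)=tf(x)\big(W(x)-\mu+o(1)\big).$$
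Integrating shows that $F_t-F=t\sigma^2(1+o(1))$ in any neighborhood shrinking to $q^*$. Hence $z_0=z_1+o(n^{-1/2})=z_1+o(w)$.

Write $\rho_1=\int\rho$. Then $m_0=\mu+fw\rho_1+o(w)$, and both variances equal $m_j(1-m_j)-Afw+o(w)$. It follows that
$$s_0=\sigma+\frac{fw}{2\sigma}\big((1-2\mu)\rho_1-A\big)+o(w),\qquad s_1=s_0-\frac{3\gamma\zeta}{\sqrt n}+o(w).$$
Substituting into (8) and using (1),
$$m_0-m_1=\Delta_n^0+\frac{Jw}2\big((1-2\mu)\rho_1-A\big)-\varepsilon Jw+o(Jw).$$
Since $F_t(z_0)=\mu$, we also have
$$m_0-m_1-\big(\mu-F(z_0)\big)=\int\big(W(x)-\mathbb I\{x\le z_0\}\big)\big(f_t(x)-f(x)\big)dx=Jw\int\rho(\Psi-\mu)+o(Jw).$$
Subtract the second display from the first, and use the identity $A-\rho_1+2\int\rho\Psi=\int\rho^2$. This gives
$$\mu-F(z_0)=\Delta_n^0-\frac{Jw}2\int\rho^2-\varepsilon Jw+o(Jw).$$
Let $\varepsilon\downarrow0$ and apply Lemma 1(a). ∎

### A.7. Proof of Proposition 5

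*Part (a).* For large $n$, the interval $(Q(L_n^0),q^*)$ lies inside the non-increasing partition, and $0<F<\mu$ on it. For a globally non-increasing density, this holds for every $n$. At each $z$ in the interval, Proposition 1 gives
$$\mathbb P_F(L>z)\le\mathbb P_F(L_n^0>z)<\beta.$$
For $z\ge q^*$, protection gives $\mathbb P_F(L>z)\le\omega<\beta$. Hence $Q(L)\le Q(L_n^0)$ for every protected order.

*Parts (b) and (c).* Propositions 2–4 and Lemma 1 give
$$\inf_L\Delta(L)=\Delta_n^0-(\kappa_{k,\nu}+o(1))\,Jw/2.$$
The rule of Section 4 attains this for $k\le2$. For $k\ge3$, it does at least as well as this expression with $G(\Psi)$ in place of $\kappa_{k,\nu}$, and $G(\Psi)$ can be chosen arbitrarily close to $\kappa_{k,\nu}$.

For integers $d=x\,nfw/\sigma^2$ with $x\ge0$ bounded, (1) gives, uniformly in $x$,
$$\Delta_{n+d}^0=\Delta_n^0-(x+o(1))\,Jw/2.$$
Since $F$ is strictly increasing near $q^*$, comparing values of $Q$ is equivalent to comparing values of $\Delta$. Therefore $D_n\sim\kappa_{k,\nu}\,nfw/\sigma^2$, which is (5) by (2). The same comparison gives the value of each rule. ∎
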